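# The exact range of the step size parameter in a subgradient extragradient algorithm in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask which values of the parameter $\mu\in(0,1)$ can be used in Ma's self-adaptive subgradient extragradient algorithm, for Lipschitz mappings that are monotone on the feasible set. Let $X$ be a smooth, uniformly convex Banach space with 2-uniform convexity constant $c(X)\in[0,1]$. We prove that all runs are bounded if and only if $\mu\le c(X)$, and that all runs converge strongly if $\mu<c(X)$. So the whole interval $(0,1)$ is available only in Hilbert spaces. At $\mu=c(X)$ we give a criterion for convergence that is exact in finite dimensions, and a criterion for uniform termination that is exact in all dimensions. In $L_p$ with $1<p<2$ and dimension at least two, all runs converge to the projected starting point exactly when $\mu\le p-1$. In dimension at least six, the worst-case number of iterations, over bounded data and anchor weights $\alpha_n\le 1/(n+2)$, jumps from order $\varepsilon^{-2}$ to order $\varepsilon^{-4}$ at $\mu=p-1$.

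**MSC:** 47J20; 47J25; 46B20; 65K15

**Keywords:** Variational inequalities; Subgradient extragradient method; Self-adaptive step size; 2-uniform convexity; Strong convergence

## 1 Introduction

Variational inequalities, studied since Hartman and Stampacchia [1], are commonly solved by projection methods. The extragradient method of Korpelevich [2] treats monotone Lipschitz mappings with two projections per iteration. Censor et al. [3] replaced the second one by a projection onto a half-space, and Kraikaew and Saejung [4] obtained strong convergence by adding a Halpern step. Yang et al. [5] gave a step size rule that needs neither the Lipschitz constant nor a line search. It has one parameter $\mu$, and in Hilbert space any $\mu\in(0,1)$ will do.

Cai et al. [6] carried the Halpern subgradient extragradient method to 2-uniformly convex, uniformly smooth Banach spaces. Ma [7] combined it with the self-adaptive rule and stated strong convergence for every $\mu\in(0,1)$. This would mean that the user needs no constant of the mapping and no constant of the space. However, the estimate following (19) in [7] bounds $\|x-y\|^2$ by the Lyapunov functional $\varphi(x,y)$, while in general only $c(X)\|x-y\|^2\le\varphi(x,y)$ holds. In a uniformly smooth space the routine repair is to assume $\mu<c(X)$, and self-adaptive Bregman methods similarly involve a modulus of strong convexity (see [8, 9]). Such conditions are only sufficient. Sharp step size bounds are known for related methods in Hilbert space (see [10]), but we know of no work that determines which $\mu$ are really admissible in a Banach space.

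We show that $c(X)$ is the true threshold. Above it the iterates can tend to infinity geometrically, so Lemma 7 and Theorem 2 of [7] hold for all $\mu\in(0,1)$ only in Hilbert spaces. Below it the algorithm converges, and uniform smoothness is not needed. At the threshold the descent term of the usual proof vanishes, and the answer is no longer determined by $c(X)$. In $L_p$, $1<p<2$, convergence survives there, because the convexity inequality of Ball, Carlen and Lieb [11] has a fourth order remainder. That remainder also gives the exact worst-case speed. One case remains undecided, namely convergence at $\mu=c(X)$ in certain infinite-dimensional spaces (see Remark 1).

Section 2 collects the geometric tools. Section 3 states the algorithm and proves the results. Section 4 gives two examples at the threshold.

## 2 Mathematical preliminaries

Throughout, $X\ne\{0\}$ is a real, smooth, uniformly convex Banach space and $\mu\in(0,1)$. We write $\rightharpoonup$ for weak convergence, $B(x,\rho)$ for a closed ball, and $t_+=\max\{t,0\}$. Given a closed convex set $C\subseteq X$ and $F:X\to X^*$, the problem is to find $x\in C$ with
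$$\langle F(x),v-x\rangle\ge0,\quad\forall v\in C.\tag{1}$$
Its solution set is $S$.

The normalized duality mapping $J:X\to X^*$ is the Gâteaux derivative of $\frac12\|\cdot\|^2$. It is a homogeneous, strictly monotone, norm-to-weak continuous bijection, and $J^{-1}$ is norm continuous (see [12]). As in [7], put
$$\varphi(x,y)=\|x\|^2-2\langle Jx,y\rangle+\|y\|^2,$$
and define
$$c=c(X)=\inf_{x\ne y}\frac{\varphi(x,y)}{\|x-y\|^2}\in[0,1].$$
If $X$ is 2-uniformly convex, then $c>0$, and $1/c$ is the best constant in [7, Lemma 2]. Expanding the definition gives
$$\varphi(x,v)=\varphi(x,y)+\varphi(y,v)+2\langle Jx-Jy,y-v\rangle,\tag{2}$$
$$\|m+h\|^2+\|m-h\|^2-2\|m\|^2=\varphi(m,m+h)+\varphi(m,m-h)\ge2c\|h\|^2.\tag{3}$$

We shall use the two gaps
$$g(x,y)=\varphi(x,y)-\mu\|x-y\|^2,\qquad e(x,y)=\langle Jx-Jy,x-y\rangle-\mu\|x-y\|^2.$$
They are related by
$$2e(x,y)=g(x,y)+g(y,x),\qquad g(x,y)=2\int_0^1e\bigl(x,x+t(y-x)\bigr)\frac{dt}{t}.\tag{4}$$
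In particular, if $\mu\le c$, then $e\ge0$ and $J^{-1}$ is $1/\mu$-Lipschitz.

**Definition 1** We consider the following conditions on $X$ and $\mu$.

- (P) $g(x,y)>0$ whenever $x\ne y$.
- (W) $g\ge0$, and $u_n-v_n\rightharpoonup0$ for all bounded sequences with $g(u_n,v_n)\to0$.
- (U) $g\ge0$, and $\|u_n-v_n\|\to0$ for all bounded sequences with $g(u_n,v_n)\to0$.

Clearly
$$\mu<c\ \Rightarrow\ \text{(U)}\ \Rightarrow\ \text{(W)}\ \Rightarrow\ \text{(P)}\ \Rightarrow\ \mu\le c.$$
If $\dim X<\infty$, compactness shows that (P), (W) and (U) are equivalent.

For a nonempty closed convex set $D$ and $\xi\in X^*$, the generalized projection $P_D\xi$ is the minimizer of $\varphi(J^{-1}\xi,\cdot)$ over $D$.

**Lemma 1** (see [13])

(i) *$y=P_D\xi$ if and only if $y\in D$ and $\langle\xi-Jy,v-y\rangle\le0$ for all $v\in D$.*

(ii) *If $\alpha\in[0,1]$ and $Jx^+=\alpha Jx_0+(1-\alpha)Jz$, then, for all $v\in X$,*
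$$\varphi(x^+,v)\le\alpha\varphi(x_0,v)+(1-\alpha)\varphi(z,v),$$
$$\varphi(x^+,v)\le(1-\alpha)\varphi(z,v)+2\alpha\langle Jx_0-Jv,x^+-v\rangle.$$

**Lemma 2** (Minty's lemma, see [14]) *Let $F$ be continuous and monotone on $C$. A point $x\in C$ solves (1) if and only if $\langle F(v),x-v\rangle\le0$ for all $v\in C$. In particular, $S$ is closed and convex.*

The constant $p-1$ in the next lemma is due to Ball, Carlen and Lieb [11]; see also [15] for the form involving $\varphi$. We follow their derivation from Hanner's inequality and keep one more term.

**Lemma 3** *Let $X=L_p$ have dimension at least two. If $2<p<\infty$, then $c=0$. If $1<p<2$, then $c=p-1$, and for $\|x\|,\|y\|\le R$,*
$$\varphi(x,y)\ge(p-1)\|x-y\|^2+\frac{(p-1)(2-p)}{128R^2}\|x-y\|^4.\tag{5}$$

*Proof* Let $1<p<2$ and $A=(p-1)(2-p)$, and take $\mu=p-1$ in $g$. For $x\ne y$ write $x=m-h$, $y=m+h$, $a=\|m\|$, $b=\|h\|$, so that $a,b\le R$. Hanner's inequality [16] states that
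$$\|x\|^p+\|y\|^p\ge(a+b)^p+|a-b|^p.$$
Hence
$$\frac{\|x\|^2+\|y\|^2}2\ge M(a,b):=\Bigl(\frac{(a+b)^p+|a-b|^p}2\Bigr)^{2/p}.$$
All coefficients $\binom p{2k}$ are nonnegative, and $\binom p4\ge pA/24$. The binomial series and Bernoulli's inequality therefore give
$$M(1,t)\ge1+(p-1)t^2+At^4/12,\qquad 0\le t\le1.$$

Put $\Delta=M(a,b)-a^2-(p-1)b^2$. If $b\le a$, then $\Delta\ge Ab^4/(12a^2)$. If $a\le b$ and $s=a^2/b^2$, the symmetry of $M$ gives
$$\Delta\ge(2-p)(1-s)b^2+As^2b^2/12\ge Ab^2(1-s+s^2)/12\ge Ab^2/16.$$
In both cases $\Delta\ge Ab^4/(16R^2)$. Thus
$$g(x,y)-2g(x,m)=\|x\|^2+\|y\|^2-2a^2-2(p-1)b^2\ge\frac{A\|x-y\|^4}{128R^2}.$$
Iterating the inequality $g(x,y)\ge2g(x,m)$ and using $\varphi\ge0$, we get $g(x,y)\ge-2^{-k}\|x-y\|^2$ for every $k$. So $g\ge0$ everywhere, and the last display yields (5).

Finally, let $f_1,f_2$ be disjointly supported unit vectors. For $x=f_1+f_2$ and $y=x+t(f_1-f_2)$, the quotient $\varphi(x,y)/\|x-y\|^2$ tends to $p-1$ as $t\to0$. If $p>2$, then $\varphi(f_1,f_1+tf_2)=(1+|t|^p)^{2/p}-1=o(t^2)$. □

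## 3 Main results

The hypotheses on the problem and on the weights are those of [7].

**Assumption 1**

- (a) $C\subseteq X$ is closed and convex, and $S\neq\emptyset$.
- (b) $F:X\to X^*$ is $L$-Lipschitz on $X$ and monotone on $C$.
- (c) $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$.

**Algorithm A** ([7])

(Step 0) Choose $x_0\in X$ and $\lambda_0>0$.

(Step 1) Put $y_n=P_C(Jx_n-\lambda_nF(x_n))$.

(Step 2) With $T_n=\{v:\langle Jx_n-\lambda_nF(x_n)-Jy_n,v-y_n\rangle\le0\}$, put
$$z_n=P_{T_n}(Jx_n-\lambda_nF(y_n)),\qquad x_{n+1}=J^{-1}\bigl(\alpha_nJx_0+(1-\alpha_n)Jz_n\bigr).$$

(Step 3) With $E_n=\langle F(x_n)-F(y_n),z_n-y_n\rangle$, put
$$\lambda_{n+1}=\begin{cases}\min\Bigl\{\dfrac{\mu(\|x_n-y_n\|^2+\|z_n-y_n\|^2)}{2E_n},\lambda_n\Bigr\},&E_n>0,\\ \lambda_n,&E_n\le0,\end{cases}\tag{6}$$
and return to Step 1.

In [7] the algorithm stops when $x_n=y_n$. We let it continue; this equality never occurs in our counterexamples. A *run* is the sequence generated from some $x_0,\lambda_0$ and some data satisfying Assumption 1. We call $\mu$ *admissible* for $X$ if every run converges strongly to $P_SJx_0$.

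The first lemma below is the basis of the positive results, and the second is the basis of the constructions.

**Lemma 4** *Let $\mu\le c$, and consider a run with $\lambda_0L\le\kappa$. Then $\lambda_n$ decreases to some $\lambda>0$. Put $\gamma_n=g(x_n,y_n)+g(y_n,z_n)\ge0$. There are $\delta_n\ge0$ such that*
$$\varphi(z_n,v)\le\varphi(x_n,v)-2\lambda_n\langle F(v),y_n-v\rangle-\gamma_n+\delta_n,\quad\forall v\in C.\tag{7}$$
*Moreover, there is $K=K(\kappa,\mu)$ such that, for all $u\in S$ and all $n$,*
$$\varphi(x_n,u)+\|x_n-y_n\|^2+\|z_n-y_n\|^2+\sum_j\delta_j\le K\varphi(x_0,u).\tag{8}$$

*Proof* Write $r_n=\|x_n-y_n\|$, $s_n=\|z_n-y_n\|$ and $\theta_n=\lambda_n/\lambda_{n+1}-1\ge 0$. Since $2E_n\le L(r_n^2+s_n^2)$, we have $\lambda_n\ge\min\{\lambda_0,\mu/L\}$. Hence $\sum\theta_n\le\prod(1+\theta_n)-1\le\kappa/\mu$.

Let $v\in C\subseteq T_n$. Lemma 1(i) and the fact that $z_n\in T_n$ give
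$$\langle Jx_n-Jz_n,z_n-v\rangle\ge\lambda_n\langle F(y_n),z_n-v\rangle,\tag{9}$$
$$\langle Jx_n-Jy_n,y_n-z_n\rangle\ge\lambda_n\langle F(x_n),y_n-z_n\rangle.\tag{10}$$
Applying (2) twice, we obtain
$$\varphi(z_n,v)\le\varphi(x_n,v)-2\lambda_n\langle F(y_n),y_n-v\rangle-\varphi(x_n,y_n)-\varphi(y_n,z_n)+2\lambda_nE_n.$$
By (6), $2\lambda_nE_n\le\mu(1+\theta_n)(r_n^2+s_n^2)$. Monotonicity on $C$ now gives (7) with $\delta_n=\mu\theta_n(r_n^2+s_n^2)$.

When $\mu=c$, the term $\gamma_n$ need not absorb $\delta_n$, so we estimate $\delta_n$ directly. Adding (9) with $v=y_n$ to (10) gives
$$\mu s_n^2\le\langle Jz_n-Jy_n,z_n-y_n\rangle\le\lambda_nE_n\le\kappa r_ns_n,$$
so $s_n\le\kappa r_n/\mu$. For $u\in S$, Lemma 1(i) and (1) give
$$\langle Jx_n-Jy_n,y_n-u\rangle\ge\lambda_n\langle F(x_n)-F(u),y_n-u\rangle\ge-\kappa\|x_n-u\|\|y_n-u\|.$$
Therefore, by (2),
$$\mu r_n^2\le\varphi(x_n,u)-\mu\|y_n-u\|^2+2\kappa\|x_n-u\|\|y_n-u\|\le(1+\kappa^2/\mu^2)\varphi(x_n,u).$$
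With $K_1=(1+\kappa^2/\mu^2)^2$ we get $\mu(r_n^2+s_n^2)\le K_1\varphi(x_n,u)$ and $\delta_n\le K_1\theta_n\varphi(x_n,u)$. By (7) and Lemma 1(ii),
$$\varphi(x_{n+1},u)\le\max\{\varphi(x_0,u),(1+K_1\theta_n)\varphi(x_n,u)\}.$$
Thus $\varphi(x_n,u)\le\exp(K_1\kappa/\mu)\varphi(x_0,u)$, and (8) follows. □

**Lemma 5** *Suppose that $\lambda_n=1$ and $F(x_n)=Jx_n-Jy$ for some $y\in C$. Then $y_n=y$ and $Jz_n=Jx_n-F(y_n)$. Moreover, $\lambda_{n+1}=1$ provided that*
$$2\langle Jz_n-Jy_n,z_n-y_n\rangle\le\mu\bigl(\|x_n-y_n\|^2+\|z_n-y_n\|^2\bigr).\tag{11}$$

*Proof* We have $y_n=P_CJy=y$ and $T_n=X$. Hence $Jz_n=Jx_n-F(y_n)$ and $F(x_n)-F(y_n)=Jz_n-Jy_n$. Now use (6). □

We first decide when the iterates are bounded.

**Theorem 1** *Every run of Algorithm A is bounded if and only if $\mu\le c(X)$. If $\mu>c(X)$, then for any weights satisfying Assumption 1(c) there is a run, with $C$ a half-space, in which $\operatorname{dist}(x_n,C)$ tends to infinity geometrically.*

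*Proof* For $\mu\le c$ use (8). Let $\mu>c$. We construct an orbit that is pushed to and fro, gains a fixed factor every two steps, and never triggers the rule (6).

*Choice of constants.* By (4) there are $x,y$ with $e(x,y)<0$. They are linearly independent, since $e(x,y)=(1-\mu)\|x-y\|^2$ for dependent vectors. Adding a small multiple of $x$ to $y$, we may assume that $\langle Jx,y\rangle\ne0$. Choose $w,\pi\in X^*$ with
$$\langle w,x\rangle=\langle\pi,y\rangle=1,\qquad\langle w,y\rangle=\langle\pi,x\rangle=0,$$
and put $C=\{v:\langle w,v\rangle\le\langle\pi,v\rangle\}$. Note that $Jx$ and $w$ are linearly independent.

By continuity there is $\rho>0$ such that $B(y,\rho)\subseteq C$, the ball $B(x,\rho)$ has positive distance from $C$, and (11) holds for every triple $(x_n,y_n,z_n)$ in
$$\mathcal B=B(x,\rho)\times B(y,\rho)\times B(x,\rho).$$
By homogeneity, (11) also holds for positive multiples of these triples.

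Fix $h>0$ with $y^\pm=y\pm hx\in B(y,\rho)$. For $\beta>0$ put $w^\pm=\pm w-\beta Jx$, and let $\hat y$ be the point of $y+\mathbb Rx$ at which $w^-$ vanishes. As $\beta\to0$, we have $w^\pm\to\pm w$ and $\hat y\to y$. So we can fix $\beta>0$ such that $\hat y\in B(y,\rho)$ and
$$\langle w^\pm,y^\pm\rangle>0,\qquad\langle w^\mp,y^\pm\rangle<0,\qquad|\langle w^+,\hat y\rangle|\le|\langle w^+,y^-\rangle|\inf_n(1-\alpha_n).\tag{12}$$
Then fix $\tau>0$ such that $J^{-1}(Jx+\xi)\in B(x,\rho)$ whenever $\|\xi\|\le\tau(\|w^+\|+\|w^-\|)$. The mapping
$$F_0(v)=\tau\frac{\langle w^+,v\rangle_+}{\langle w^+,y^+\rangle}w^++\tau\frac{\langle w^-,v\rangle_+}{\langle w^-,y^-\rangle}w^-$$
is monotone and Lipschitz, and $F_0(0)=0$.

*The orbit.* Put $Q=1+2\tau\beta$, $t_0=1$, and
$$s_k=(1-\alpha_{2k})t_k,\qquad t_{k+1}=\alpha_{2k+1}+(1-\alpha_{2k+1})(\alpha_{2k}+Qs_k).$$
Then $t_k\ge1$ and $t_{k+1}/t_k\to Q>1$. Define
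$$x_{2k}=t_kx,\qquad y_{2k}=t_ky^+,\qquad Jz_{2k}=t_k(Jx-\tau w^+),$$
$$Jx_{2k+1}=\alpha_{2k}Jx+s_k(Jx-\tau w^+),\qquad y_{2k+1}=\alpha_{2k}\hat y+s_ky^-,\qquad z_{2k+1}=(\alpha_{2k}+Qs_k)x.$$
By (12), $F_0(y_{2k})=t_k\tau w^+$ and $F_0(y_{2k+1})=s_k\tau w^-$. Since $w^++w^-=-2\beta Jx$, we have, for all $n$,
$$Jz_n=Jx_n-F_0(y_n),\qquad Jx_{n+1}=\alpha_nJx_0+(1-\alpha_n)Jz_n.$$
The triple $(x_n,y_n,z_n)$ lies in $t_k\mathcal B$ for $n=2k$, and in $(\alpha_{2k}+s_k)\mathcal B$ for $n=2k+1$. Hence (11) holds, $y_n\in C$, and $\operatorname{dist}(x_n,C)$, $\|x_n\|$ and $t_k$ are comparable.

*The mapping.* The coordinates of $Jx_n$ in the basis $Jx,w$ determine the parity of $n$ and the point $y_n$. So $\zeta(x_n)=Jx_n-Jy_n-F_0(x_n)$ is a well-defined function on the set $\Sigma=\{x_n:n\ge0\}$, and $\|\zeta(a)\|=O(\|a\|)$ on $\Sigma$.

We have $x_{2k}/t_k=x$ and $t_{k+1}/t_k\to Q>1$, while $x_{2k+1}/t_k$ tends to $J^{-1}(Jx-\tau w^+)$, which is not a multiple of $x$. Therefore, for some $\eta>0$, the balls $B(a,\eta\|a\|)$, $a\in\Sigma$, are disjoint from each other and from $C$. Put
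$$F(v)=F_0(v)+\sum_{a\in\Sigma}\Bigl(1-\frac{\|v-a\|}{\eta\|a\|}\Bigr)_+\zeta(a).$$
The summands have disjoint supports and uniformly bounded Lipschitz constants, so $F$ is Lipschitz. It equals $F_0$ on $C$, so it is monotone there and $0\in S$. Finally $F(x_n)=Jx_n-Jy_n$. By Lemma 5, our orbit is the run with $x_0=x$ and $\lambda_0=1$. □

We turn to convergence. At the threshold we do not know beforehand that $\|x_n-y_n\|\to0$, so the usual passage to the limit in Step 1 is unavailable. Instead we sum (7), as in the ergodic analysis of the extragradient method [17], over windows that precede the times at which the error is nearly largest.

**Theorem 2** *If* (W) *holds, then $\mu$ is admissible. If* (P) *fails, then $\mu$ is not admissible, even for $C=X$ and $F$ the gradient of a convex function.*

*In particular, every $\mu<c(X)$ is admissible and no $\mu>c(X)$ is. If $\dim X<\infty$, then $\mu$ is admissible if and only if* (P) *holds.*

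*Proof* Assume (W). By Lemma 4, the sequences $x_n,y_n,z_n$ are bounded and $\sum\delta_n<\infty$. Since $J^{-1}$ is Lipschitz, $\|x_{n+1}-z_n\|\to0$. Put
$$x^*=P_SJx_0,\qquad a_n=\varphi(x_n,x^*),\qquad b_n=2\langle Jx_0-Jx^*,x_n-x^*\rangle,\qquad\bar a=\limsup a_n.$$
By (7) and Lemma 1(ii),
$$a_{n+1}\le(1-\alpha_n)(a_n-\gamma_n)+\alpha_nb_{n+1}+\delta_n=a_n-\gamma_n+o(1).\tag{13}$$

*Claim: if $a_{n_k}\to\bar a$ and $x_{n_k}\rightharpoonup\bar x$, then $\bar x\in S$.*

Since $\gamma_n\ge0$ and $\bar a$ is the upper limit, (13) shows by induction on $j\ge1$ that $a_{n_k-j}\to\bar a$ and $\gamma_{n_k-j}\to0$ as $k\to\infty$. By (W), both $x_{n_k-j}-y_{n_k-j}$ and $y_{n_k-j}-z_{n_k-j}$ tend weakly to zero. Hence $y_{n_k-j}\rightharpoonup\bar x$ for every $j\ge1$, and $\bar x\in C$.

Fix $v\in C$ and $m\ge1$. By (7) and Lemma 1(ii),
$$2\lambda_n\langle F(v),y_n-v\rangle\le\varphi(x_n,v)-\varphi(x_{n+1},v)+o(1).$$
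Sum over $n_k-m\le n<n_k$ and let $k\to\infty$. This gives
$$2m\lambda\langle F(v),\bar x-v\rangle\le\sup_n\varphi(x_n,v)<\infty.$$
As $m$ is arbitrary, $\langle F(v),\bar x-v\rangle\le0$. Lemma 2 proves the claim.

Suppose that $\bar a>0$. Along any subsequence as in the claim, $\lim b_{n_k}\le0$ by Lemma 1(i). By weak compactness there is thus $\eta\in(0,\bar a/4)$ such that $b_n\le\bar a/4$ for all large $n$ with $a_n>\bar a-2\eta$.

Put $A_n=a_n+\sum_{j\ge n}\delta_j$. By (13) there is $n_0$ such that, for $n\ge n_0$, the inequality $A_{n+1}>\bar a-\eta$ implies $a_n>\bar a/2$ and $b_{n+1}\le\bar a/4$, and hence
$$A_{n+1}\le A_n-\alpha_n(a_n-b_{n+1})\le A_n-\alpha_n\bar a/4.\tag{14}$$
In particular, it implies $A_n>\bar a-\eta$. But $A_{n+1}>\bar a-\eta$ holds for arbitrarily large $n$. By backward induction, (14) holds for all $n\ge n_0$, which contradicts $\sum\alpha_n=\infty$. So $\bar a=0$ and $x_n\to x^*$.

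Now assume that (P) fails. By (4) there are $x\ne y$ with $e(x,y)\le0$. Put $w=Jx-Jy$, $\chi(t)=\min\{1,(3t-1)_+\}$ and
$$C=X,\qquad F(v)=\chi\Bigl(\frac{\langle w,v-y\rangle}{\langle w,x-y\rangle}\Bigr)w,\qquad x_0=x,\qquad\lambda_0=1.\tag{15}$$
Then $F$ is the Lipschitz gradient of a convex function, $F(y)=0$ and $F(x)=w\ne0$. Lemma 5 gives $y_n=y$, $z_n=x_n=x$ and $\lambda_n=1$ for all $n$. Thus the run stays at $x\notin S$. □

**Corollary 1** *Every $\mu\in(0,1)$ is admissible for $X$ if and only if $X$ is a Hilbert space.*

*Proof* By Theorem 2, the first condition means that $c=1$. This holds in Hilbert space. Conversely, if $c=1$, then (3), applied to $(m,h)$ and to $(m+h,m-h)$, gives the parallelogram law. □

**Remark 1** Theorem 2 leaves one case undecided: $\mu=c(X)$ in an infinite-dimensional space where (P) holds and (W) fails.

**Remark 2** For $\mu>c$, the failure in (15) is stable. Indeed, we may take $e(x,y)<0$, and $F$ is constant near $x$ and near $y$. So the run stays at $x_0$ whenever $(Jx_0,\lambda_0)$ is close to $(Jx,1)$.

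The experiments in [7] use the stopping test $\|x_n-y_n\|\le\varepsilon$. Let $N(\varepsilon,\kappa)\in[0,\infty]$ be the supremum of the first index at which this test is met, over all runs with
$$\|x_0\|\le1,\qquad S\cap B(0,1)\ne\emptyset,\qquad\lambda_0L\le\kappa,\qquad\alpha_n\le\frac1{n+2}.$$
For this quantity there is no undecided case.

**Theorem 3** *$N(\varepsilon,\kappa)$ is finite for all $\varepsilon,\kappa>0$ if and only if* (U) *holds.*

*Proof* Let $\mu\le c$ and $u\in S\cap B(0,1)$, so that $\varphi(x_0,u)\le4$. By (8), all $x_n,y_n$ lie in a ball $B(0,R)$ with $R=R(\kappa,\mu)$. By (7) and Lemma 1(ii),
$$\varphi(x_{n+1},u)\le\varphi(x_n,u)+4\alpha_n-\gamma_n/2+\delta_n.$$
Sum over $m\le n<2m$, where the weights add up to at most $1$, and use (8). We obtain
$$\min_{n<2m}g(x_n,y_n)\le K'(\kappa,\mu)/m.\tag{16}$$
Under (U), $g$ has a positive lower bound on pairs in $B(0,R)$ at distance at least $\varepsilon$. So $N(\varepsilon,\kappa)<\infty$.

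Suppose that (U) fails. If $\mu>c$, use (15) with $x,y$ scaled into the unit ball. If $\mu\le c$, then $e\ge0$. Scaling, and restricting the integral in (4) to $[\frac12,1]$, we find $\eta>0$ and $x^k,y^k\in B(0,1)$ with
$$\|x^k-y^k\|\ge\eta,\qquad e(x^k,y^k)\to0.$$
Consider the runs (15) for these pairs, with $\alpha_n=1/(n+2)$ and $w^k=Jx^k-Jy^k$. Their Lipschitz constants are at most $\kappa=12/(\mu\eta^2)$.

Fix $n$. Suppose that $x_n=x^k$ for large $k$ and that $\lambda_n\to1$ as $k\to\infty$; this is true for $n=0$. Then
$$\|y_n-y^k\|\le2(1-\lambda_n)/\mu\to0.$$
So, for large $k$, $F(y_n)=0$ and $x_{n+1}=z_n=x^k$. The quotient in (6) equals $\mu\|x^k-y_n\|^2/\langle w^k,x^k-y_n\rangle$, which tends to $1$. Hence $\lambda_{n+1}\to1$. By induction, for each fixed $n$ we have $\|x_n-y_n\|>\eta/2$ when $k$ is large. Thus $N(\eta/2,\kappa)=\infty$. □

We can now describe the situation in $L_p$. The symbol $\asymp$ means equality up to positive factors independent of $\varepsilon$.

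**Theorem 4** *Let $X=L_p$ have dimension at least two.*

(1) *If $1<p<2$, then $\mu$ is admissible if and only if $\mu\le p-1$. If $2<p<\infty$, then no $\mu$ is admissible. For each inadmissible $\mu$ there are unbounded runs.*

(2) *Let $1<p<2$ and $\dim X\ge6$. There is $\kappa_0=\kappa_0(p)$ such that, for fixed $\kappa\ge\kappa_0$ and $\varepsilon\to0$,*
$$N(\varepsilon,\kappa)\asymp\begin{cases}\varepsilon^{-2},&\mu<p-1,\\ \varepsilon^{-4},&\mu=p-1.\end{cases}$$

*Proof* For $1<p<2$, inequality (5) gives (U) at $\mu=p-1$. So (1) follows from Lemma 3 and Theorems 1 and 2. The upper bounds in (2) follow from (5) and (16).

For the lower bounds we use a slow rotation of speed $\omega$. At the threshold it hides a residual of size $\sqrt\omega$ from the rule (6).

*The space.* Six disjointly supported unit vectors span a copy of $\ell_p^6$. This copy is the range of a contractive projection, and $J$ acts on it as the duality mapping of $\ell_p^6$. All our steps will be of the kind in Lemma 5. After composing $F$ with the projection, it therefore suffices to work in $\ell_p^6$.

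We view $\ell_p^6$ as $L_p$ of the uniform probability on $\{1,2,3\}\times\{-1,1\}$. Let $\sigma$ be the second coordinate, and let $V\cong\mathbb R^3$ consist of the functions of the first coordinate. Then $JV=V$. Let $\bar f\in V$ be the average of $f$ over the second coordinate. Using the cross product in $\mathbb R^3$, define
$$Gf=\omega\,(\mathbf 1\times\bar f),\qquad\text{so that}\qquad\langle Gf,f\rangle=\langle Gf,\mathbf 1\rangle=0.$$
Fix $\eta\in(0,1)$ so small that the compact set
$$D=\{v\in V:\langle Jv,\mathbf 1\rangle=1,\ 1+\eta\le\|v\|^2\le1+3\eta\}$$
consists of strictly positive functions. This is possible because $D$ approaches $\{\mathbf 1\}$ as $\eta\to0$. Then $J$ and $J^{-1}$ are Lipschitz near $D$ and $JD$, respectively. Below, $\omega>0$ and $r\ge0$ are small, and constants depend only on $p$.

For $v\in D$ put
$$\tilde v=J^{-1}(Jv-Gv),\qquad\hat v=J^{-1}(Jv-G\tilde v).$$
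The set $D$ contains no constant function, so $\|Gv\|$ is comparable with $\omega$. Hence, for some $k>0$,
$$k\omega\le\|v-\tilde v\|=O(\omega),\qquad\|\hat v-\tilde v\|+\|J\hat v-J\tilde v\|=O(\omega^2).\tag{17}$$
Also $\|\tilde v\|\ge\langle J\tilde v,\mathbf 1\rangle=1$. By Taylor's formula and $\langle G\tilde v,\tilde v\rangle=0$,
$$\|\hat v\|^2=\|v\|^2-2\langle G\tilde v,v-\tilde v\rangle+O(\omega^2)=\|v\|^2+O(\omega^2).\tag{18}$$

*The problem.* Let $C$ be the subspace $(1-r\sigma)V$. Define
$$H=0\ \text{ on }C,\qquad H(v)=J\tilde v-J\bigl((1-r\sigma)\tilde v\bigr)\ \text{ for }v\in D.$$
If $r=0$, this is the zero mapping. In general, $H$ is $O(r)$ and uniformly Lipschitz on $D$. For $v\in D$ and $v'\in V$,
$$\|v-(1-r\sigma)v'\|\ge\max\{\|v-v'\|,r\|v'\|\}\ge r/2.$$
So $H$ is Lipschitz on $C\cup D$, uniformly in $r$ and $\omega$. Extend each of its six coordinates to the whole space with the same Lipschitz constant [18], and put $F=G+H$. Then $F$ is $\kappa_0(p)$-Lipschitz and monotone on $C$, and $0\in S$.

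*One step.* Suppose that $x_n=v\in D$ and $\lambda_n=1$. Since $F(v)=Jv-J((1-r\sigma)\tilde v)$, Lemma 5 gives $y_n=(1-r\sigma)\tilde v$ and $z_n=\hat v$.

The function $\psi(t)=\frac12\|\mathbf 1+t\sigma\|^2$ is even and analytic near $0$, with $\psi''(0)=p-1=c$. Differentiating $\frac12\|(1+t\sigma)\tilde v\|^2=\psi(t)\|\tilde v\|^2$ shows that
$$\langle J\tilde v-Jy_n,\tilde v-y_n\rangle=r\psi'(r)\|\tilde v\|^2.$$
Together with (17), this gives
$$2\langle Jz_n-Jy_n,z_n-y_n\rangle=2cr^2\|\tilde v\|^2+O(r^4+r\omega^2+\omega^4).\tag{19}$$
For $h\in V$, the two functions $r\sigma\tilde v\pm h$ have equal norms. Applying (3) with $h=v-\tilde v$ and with $h=\hat v-\tilde v$, we get
$$\|x_n-y_n\|^2\ge r^2\|\tilde v\|^2+ck^2\omega^2,\qquad\|z_n-y_n\|^2\ge r^2\|\tilde v\|^2.\tag{20}$$

If $\mu<c$, take $r=0$. Then (19) and (20) imply (11) for small $\omega$.

If $\mu=c$, the terms $2cr^2\|\tilde v\|^2$ cancel. So (11) holds as soon as $c^2k^2\omega^2$ dominates the remainder in (19). This is the case for $r=a\sqrt\omega$, with a small constant $a>0$ and all small $\omega$. In both cases $\lambda_{n+1}=1$.

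*The run.* Take $x_0\in D$ with $\|x_0\|^2=1+2\eta$, and take $\lambda_0=1$ and $\alpha_n=\min\{\omega^2,1/(n+2)\}$. While $x_n\in D$, we have $x_{n+1}\in V$ and $\langle Jx_{n+1},\mathbf 1\rangle=1$, and (18) gives $\|x_{n+1}\|^2=\|x_n\|^2+O(\omega^2)$. Hence $x_n\in D$ for all $n\le k'\omega^{-2}$, with a constant $k'>0$.

For these $n$, (20) gives $\|x_n-y_n\|\ge\sqrt c\,k\omega$ if $\mu<c$, and $\|x_n-y_n\|\ge a\sqrt\omega$ if $\mu=c$. Replacing $F$ by $\frac12F(2\,\cdot)$ and $x_0$ by $x_0/2$ halves all iterates and gives $\|x_0\|\le1$. Taking $\omega$ to be a suitable multiple of $\varepsilon$ in the first case, and of $\varepsilon^2$ in the second, proves the lower bounds. □

For instance, the value $\mu=0.9$ used in the Hilbert space experiments of [7] is admissible in $L_p[0,2\pi]$ exactly when $1.9\le p\le2$.

## 4 Examples

In this section, we work out two examples at the threshold. Both are exact calculations.

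**Example 4.1** The number $c(X)$ does not decide whether the threshold is admissible. On $\mathbb R^2$, with $a=\max_i|x_i|$ and $b=\min_i|x_i|$, put
$$\|x\|^2=\tfrac32a^2+b^2+\tfrac16(2b-a)_+^2.$$
For $2b\ge a$ the right-hand side equals $2(a^2+b^2)-\frac13(a+b)^2$. So it is a $C^1$ function, made of finitely many quadratic forms, each of which dominates the Euclidean form $|\cdot|^2$. It therefore defines a smooth, uniformly convex norm, and
$$\varphi(x,y)\ge|x-y|^2\ge\tfrac23\|x-y\|^2.$$
Both inequalities are equalities for $x=(1,0)$ and $y=(1,\frac12)$. Hence $c=\frac23$, and $\mu=\frac23$ is not admissible, by Theorem 2. The plane $\ell_{5/3}^2$ also has $c=\frac23$, and there $\mu=\frac23$ is admissible, by Theorem 4.

**Example 4.2** The lower bound $\varepsilon^{-4}$ uses a problem and weights that depend on $\varepsilon$, and monotonicity is required there only on $C$. A weaker slowdown occurs for one fixed unconstrained convex problem with the weights $\alpha_n=a/(n+2)$, $0<a\le1$. The choice in [7] is $a=1/100$.

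Let $1<p<2$ and $\mu=c=p-1$. Let $X=C$ be $L_p$ of the uniform probability on $\{-1,1\}$, and let $\sigma$ be the identity function. Put
$$m(t)=\langle\sigma,J^{-1}(\mathbf 1+t\sigma)\rangle.$$
This is the derivative of $\frac12\|\mathbf 1+t\sigma\|_q^2$, where $q=p/(p-1)$. Since $q-1=1/c$, there is $K_0\ge1$ with $|cm'(t)-1|\le K_0t^2$ for $|t|\le\frac12$.

Put $K=8K_0$ and $t_0=(3K)^{-1/2}$. Define $f(m(t))=t-Kt^3$ for $|t|\le t_0$, and extend $f$ continuously by constants. Then $F(v)=f(\langle\sigma,v\rangle)\sigma$ is the Lipschitz gradient of a convex function, and $F(\mathbf 1)=0$. Start from $Jx_0=\mathbf 1+t_0\sigma$ and $\lambda_0=1$.

Suppose that $Jx_n=\mathbf 1+t\sigma$ with $0<t\le t_0$, and that $\lambda_n=1$. Then $Jy_n=\mathbf 1+t'\sigma$ and $Jz_n=\mathbf 1+t''\sigma$, where $t'=Kt^3$ and $t''=t-t'+K(t')^3$. Put $A=t-t'$, $B=t''-t'$ and $u=K_0t^2\le\frac1{24}$. We have $0<B\le t$ and $A-B\ge Kt^3/2$, so $A\ge(1+4u)B$.

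The left-hand side of (11) is at most $2(1+u)B^2/c$. Since $\|v\|\ge\langle\sigma,v\rangle$, the right-hand side is at least $2(1-u)^2AB/c$. As $(1+4u)(1-u)^2\ge1+u$, condition (11) holds.

Therefore $\lambda_n=1$ and $Jx_n=\mathbf 1+t_n\sigma$ for all $n$, with $0<t_n\le t_0$ and
$$t_{n+1}\ge\alpha_nt_0+(1-\alpha_n)(t_n-Kt_n^3).$$
The function $t-Kt^3$ increases on $[0,t_0]$. If $0<k\le t_0/2$ and $Kk^3\le at_0/4$, induction gives $t_n\ge k(n+1)^{-1/3}$. Hence
$$\|x_n-y_n\|\ge t_n/2\ge\tfrac k2(n+1)^{-1/3}.$$
This run converges by Theorem 4, but it needs at least a constant times $\varepsilon^{-3}$ iterations to meet the stopping test. With any fixed $\mu<p-1$, the same data need only $O(\varepsilon^{-2})$ iterations, by (16) after scaling.

## 5 Conclusions

The step size rule (6) adapts to the mapping, but its parameter has to respect the geometry of the space. Under Assumption 1, in a smooth, uniformly convex space, all runs of Algorithm A are bounded exactly when $\mu\le c(X)$, and all converge strongly when $\mu<c(X)$. In $L_p$, $1<p<2$, the threshold $p-1$ is itself admissible. In dimension at least six, using it doubles the exponent in the worst-case iteration count $N(\varepsilon,\kappa)$. Convergence at the threshold in infinite-dimensional spaces that satisfy (P) but not (W) remains open.
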